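\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mre}{\mathrm{e}}
\newcommand{\mrd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\LARGE \bf Memoryless nonlinear feedback of bounded slope cannot improve the square-root scaling of average variance in directed leader-follower chains}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study a chain of $N$ single integrators that follow a noiseless leader and are driven by independent unit white noises. Each follower applies a memoryless, time-invariant function of its spacing error to the agent ahead. The linear law with gain $K$ is known to give an average steady-state variance asymptotic to $\frac{2}{3K}\sqrt{N/\pi}$. We prove that every choice of nonlinear laws with Lipschitz constant at most $K$ gives at least $(1-o(1))\frac{2}{3K}\sqrt{N/10}$. The laws may be non-monotone, differ between followers, and depend on $N$. A lower bound of order $\sqrt N$ persists when jumps of bounded size are allowed, as in relays and quantizers. For arbitrary locally bounded laws, we show that the product of the average variance and the average control energy is at least a constant times $N^{1/3}$. The proofs rest on a conservation law for Fisher information along the chain.
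\end{abstract}

\section{Introduction}

In a directed leader-follower chain, the leader moves along a reference trajectory and every other agent measures only its displacement from the agent ahead. Disturbances accumulate along the chain. Lin~\cite{lin16} computed their effect exactly for the linear consensus law with unit gain: the $n$th follower has steady-state variance asymptotic to $\sqrt{n/\pi}$, and the average over $N$ followers is asymptotic to $\frac23\sqrt{N/\pi}$. The order $\sqrt N$, attained with bounded control energy, also appears in~\cite{linfarjov12}. It improves on the order $N$ of the undirected chain.

We ask how much more can be gained from the same measurement by using nonlinear feedback. Gaussian noise and a quadratic cost do not make linear controllers optimal in decentralized problems~\cite{wit68}, and simulations of double-integrator platoons have favored nonlinear predecessor following~\cite{haobar12}. A non-monotone law can also create several stable spacings, and with them arbitrarily slow modes. Slow modes are potentially useful here: one slow controller state per follower reduces the variance to $O(N^{1/4})$, as we illustrate in Section~\ref{sec.memory}.

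Earlier lower bounds do not answer this question. The coherence limitations of~\cite{bamjovmitpat12,tegmitsanbam19} concern linear, spatially invariant feedback. The impossibility result of~\cite{farsar18} allows nonlinear controllers, but it takes them to be identical and treats string stability under worst-case disturbances. The closest nonlinear result known to us is due to Landon, Noack, and Sosoe~\cite{lannoasos22}. They study the same equations with a Brownian leader, started from an explicit product measure, and with one common law derived from a special class of convex potentials. Under a curvature condition, they obtain variance of order $N^{2/3}$ in a characteristic space-time direction. Their argument uses monotonicity and the explicit invariant measure. Neither is available for general laws and a noiseless leader.

We make two contributions. First, we show that memoryless laws of slope at most $K$ improve the average variance of the linear law with gain $K$ by an asymptotic factor of at most $\sqrt{10/\pi}<1.79$. The exponent $1/2$ remains optimal if bounded jumps are allowed. Second, with no restriction on slopes or jumps, we prove a tradeoff of order $N^{1/3}$ between variance and control energy. To our knowledge, these are the first such bounds for this system that are uniform over heterogeneous and non-monotone laws.

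Section~\ref{sec.main} states the results and relates the method to queues in tandem. Section~\ref{sec.proof} contains the proofs, and Section~\ref{sec.concl} lists what remains open.

\section{Nonlinear leader-follower systems on the directed chain}
\label{sec.main}

Let $x_n$ be the deviation of the $n$th follower from its desired trajectory, and let $x_0\equiv0$ be that of the leader. We consider
\begin{equation}
\label{eq.sys}
\mrd x_n=-f_n(g_n)\,\mrd t+\mrd B_n,\qquad g_n:=x_n-x_{n-1},\qquad n=1,\ldots,N,
\end{equation}
where the $B_n$ are independent standard Brownian motions. Throughout, the laws $f_n:\R\to\R$ are Borel and locally bounded, and they may depend on $N$. The first $n$ followers form a closed system with generator
\[
\cL_n=\sum_{k=1}^n\Big(\tfrac12\partial_k^2-f_k(g_k)\,\partial_k\Big),\qquad \partial_k:=\partial/\partial x_k .
\]

A \emph{steady state} is a probability measure on $\R^N$, with expectation $E$, such that $E[x_n^2+f_n(g_n)^2]<\infty$ for all $n$ and $E[\cL_N\varphi]=0$ for all $\varphi\in C_c^\infty(\R^N)$. By It\^o's formula, every stationary solution of~\eqref{eq.sys} whose states and controls have finite second moments gives a steady state. Our bounds apply to every steady state, so no uniqueness is needed. Define
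\[
V_n:=\mathrm{Var}(x_n),\qquad
\Pi_N:=\frac1N\sum_{n=1}^NV_n,\qquad
U_N:=\frac1N\sum_{n=1}^NE[f_n(g_n)^2].
\]
Since $E[x_n^2]\ge V_n$, the lower bounds below also hold for the mean-square deviation from the leader. We write $V_{(1)}\le\cdots\le V_{(N)}$ for the variances in increasing order.

For $f_n(g)=Kg$, rescaling~\cite[Lemma~1]{lin16} gives
\begin{equation}
\label{eq.linear}
V_{(n)}=V_n=\frac{1+o(1)}{K}\sqrt{\frac n\pi},\qquad
\Pi_N=(1+o(1))\,\frac{2}{3K}\sqrt{\frac N\pi}.
\end{equation}

\subsection{Laws of bounded slope}

By~\eqref{eq.linear}, a high gain makes the variance as small as desired. We therefore compare laws with a common bound on their slope.

\begin{theorem}
\label{thm.lip}
Let $K>0$, and suppose that $|f_n(a)-f_n(b)|\le K|a-b|$ for all $n,a,b$. Then every steady state of~\eqref{eq.sys} satisfies
\begin{equation}
\label{eq.main}
\sqrt{K\,\Pi_N}\ \ge\ \Big(\frac23\sqrt{\frac N{10}}\Big)^{1/2}-\frac1{\sqrt2},
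\qquad
\sqrt{K\,V_{(j)}}\ \ge\ \frac{j^{1/4}}2-\frac1{\sqrt2},\quad 1\le j\le N.
\end{equation}
\end{theorem}

We prove this in Section~\ref{sec.prooflip}. Let $\Pi_N^\star$ be the infimum of $\Pi_N$ over all such laws and their steady states. Together with~\eqref{eq.linear}, the theorem gives
\[
\frac{2}{3\sqrt{10}}\ \le\ \liminf_{N\to\infty}\frac{K\,\Pi_N^\star}{\sqrt N}
\ \le\ \limsup_{N\to\infty}\frac{K\,\Pi_N^\star}{\sqrt N}\ \le\ \frac{2}{3\sqrt\pi}.
\]
The second inequality in~\eqref{eq.main} limits the number of followers that can be accurate. As $Kv\to\infty$, at most $(16+o(1))(Kv)^2$ followers can have variance at most $v$, however long the chain is. In a long chain, the linear law achieves $(\pi+o(1))(Kv)^2$.

\subsection{Relays and quantizers}

A discontinuous law has unbounded local gain, but bounded jumps do not lower the exponent.

\begin{theorem}
\label{thm.jump}
There is an absolute constant $c>0$ with the following property. Let $K>0$, and suppose that
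\begin{equation}
\label{eq.coarse}
|f_n(a)-f_n(b)|\le\sqrt K+K|a-b|\quad\text{for all } n,a,b.
\end{equation}
Then every steady state of~\eqref{eq.sys} satisfies $\Pi_N\ge c\sqrt N/K$ and $V_{(j)}\ge c\sqrt j/K$ for $1\le j\le N$.
\end{theorem}

We prove this in Section~\ref{sec.proofjump}. Condition~\eqref{eq.coarse} covers every law that obeys an actuator limit $|f_n|\le\sqrt K/2$. For a suitable $K$, it also covers a Lipschitz law with a uniformly quantized input or output.

\subsection{Arbitrary laws}

Without a bound on slopes or jumps, it is natural to constrain the control energy, as in~\cite{bamjovmitpat12,linfarjov12}.

\begin{theorem}
\label{thm.energy}
For arbitrary locally bounded Borel laws, every steady state of~\eqref{eq.sys} satisfies
\[
U_N\,\Pi_N\ \ge\ N^{1/3}/800 .
\]
\end{theorem}

We prove this in Section~\ref{sec.proofenergy}. In particular, no choice of laws in~\eqref{eq.sys} keeps both quantities bounded as $N$ grows. The linear law gives $U_N\Pi_N=O(\sqrt N)$~\cite{linfarjov12}, and we do not know the optimal exponent in this larger class.

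\subsection{The role of memory}
\label{sec.memory}

The following elementary example shows that the restriction to memoryless laws cannot be dropped. Let each follower use $u_n=-C(s)g_n$, where
\[
C(s)=\frac{s+\lambda}{s+2\lambda},\qquad \lambda=N^{-1/2}.
\]
Then $\frac12\le|C(\mathrm{i}\omega)|\le1$, and each loop has the Hurwitz characteristic polynomial $s^2+(1+2\lambda)s+\lambda$. Writing $C=C(\mathrm{i}\omega)$, we have
\[
V_n=\frac1{2\pi}\int_\R\sum_{j=0}^{n-1}\frac{|C|^{2j}}{|\mathrm{i}\omega+C|^{2j+2}}\,\mrd\omega,
\qquad
|\mathrm{i}\omega+C|^2-|C|^2=\omega^2\Big(1+\frac{2\lambda}{\omega^2+4\lambda^2}\Big).
\]
The integrand is at most $4N$. Summing the geometric series shows that it is also at most $(\omega^2+2\lambda)^{-1}+2\lambda\omega^{-2}$. Hence
\[
V_n\le\frac1{2\pi}\int_\R\Big(\frac1{\omega^2+2\lambda}+\min\Big\{\frac{2\lambda}{\omega^2},4N\Big\}\Big)\mrd\omega
=\frac1{2\sqrt{2\lambda}}+\frac2\pi\sqrt{8\lambda N}\le3N^{1/4}.
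\]
By Theorem~\ref{thm.lip}, no static nonlinearity of bounded slope can imitate this filter.

\subsection{Connections with queues in tandem}

This subsection explains the idea of the proofs and is not used in them. Let $F_k'=f_k$. If the leader were itself a standard Brownian motion, the spacings would have the invariant density $\pi_n\propto\exp(-\sum_{k\le n}F_k(g_k))$, provided it is integrable. This is the product form of generalized Brownian queues~\cite{ocoyor01,ocoort12}. In such a state, reversing time reverses the direction of the interaction~\cite{diegubper16}.

A noiseless leader drives the first $n$ followers to a different density $\rho_n$. We show that the Fisher information of $\rho_n$ relative to $\pi_n$ is the same for every $n$, and equals the control energy of the first follower. Let $R_n$ be the contribution of the last coordinate to this information. A small variance requires a large contribution, since $R_n\ge1/(4V_n)$. On the other hand, passing to the next follower uses up part of it: roughly, $R_n-R_{n+1}\ge R_n^2/(4K^2V_n)$. These two inequalities force square-root growth.

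Entropy monotonicity along queues in tandem was used in~\cite{pragal03}, and the second inequality is similar in form to the HWI inequality of~\cite{ottvil00}. We derive it without convexity, from a variant of Kato's interpolation inequality~\cite{kat71}.

\section{Proofs}
\label{sec.proof}

Fix a steady state. We write $\|\cdot\|$ for its $L^2$ norm, $\mu_n$ for the distribution of $(x_1,\ldots,x_n)$, and $E_n$ for conditional expectation given these coordinates. When it is a random variable, $f_n$ stands for $f_n(g_n)$, and $e_n:=\|f_n\|^2$. For $T\ge1$, we use cutoffs $\eta_T(x)=\eta(x/T)$, where $0\le\eta\le1$ is smooth, equals $1$ on the unit ball, and vanishes outside the ball of radius $2$.

\subsection{Identities for the steady state}

We first note that
\begin{equation}
\label{eq.stat}
E[\cL_n\varphi]=0
\end{equation}
for every smooth $\varphi$ on $\R^n$ whose first and second derivatives grow at most linearly. To see this, regard $\varphi$ as a function on $\R^N$ and apply the definition of a steady state to $\eta_T\varphi$. The terms containing derivatives of $\eta_T$ vanish for $|x|<T$. They are bounded by a constant times $(1+|x|)(1+\sum_k|f_k|)$, which is integrable. Dominated convergence gives~\eqref{eq.stat}.

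We use the following theorem of Bogachev and R\"ockner~\cite{bogroc95}; see also~\cite[Section~3.1]{bkrs15}.
\begin{quote}
Let $\nu$ be a probability measure on $\R^n$, let $b\in L^2(\nu;\R^n)$, and suppose that $\int(\frac12\Delta\varphi+b\cdot\nabla\varphi)\,\mrd\nu=0$ for all $\varphi\in C_c^\infty$. Then $\nu$ has a density $\rho\in W^{1,1}(\R^n)$, and $\nabla\rho/\rho$ is the orthogonal projection of $2b$ onto the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$ in $L^2(\nu;\R^n)$.
\end{quote}
By~\eqref{eq.stat}, this applies to $\mu_n$. Let $\rho_n$ be its density, and put
\[
\ell_k^n:=\partial_k\rho_n/\rho_n\in L^2\quad(k\le n),\qquad a_k:=-E[f_k\,\ell_k^k].
\]
Integration by parts, with the cutoffs $\eta_T$, gives
\begin{equation}
\label{eq.ibp}
E[\varphi\,\ell_k^n]=-E[\partial_k\varphi]
\end{equation}
for every locally Lipschitz $\varphi$ on $\R^n$ with $\varphi\in L^2(\mu_n)$ and $\partial_k\varphi\in L^1(\mu_n)$. Taking $\varphi$ to depend only on the first $m\le n$ coordinates, we obtain
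\begin{equation}
\label{eq.cond}
E_m\ell_k^n=\ell_k^m\quad(k\le m),\qquad E_m\ell_k^n=0\quad(m<k\le n).
\end{equation}

\begin{lemma}
\label{lem.id}
For $1\le j,k\le n\le N$,
\begin{equation}
\label{eq.cross}
E[f_j\,\ell_k^n]=
\begin{cases}
-a_j,&k=j,\\
a_j,&k=j-1,\\
0,&\text{otherwise},
\end{cases}
\qquad\qquad
\sum_{k=1}^n\|\ell_k^n\|^2=2\sum_{k=1}^na_k .
\end{equation}
Moreover,
\begin{equation}
\label{eq.ff}
\ell_1^1=-2f_1,\qquad a_1=2e_1,\qquad E[f_{j-1}f_j]=e_j-a_j\quad(j\ge2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi\in C_c^\infty(\R)$. By~\eqref{eq.ibp}, $\psi(g_j)$ is orthogonal to $\ell_k^n$ for $k\notin\{j-1,j\}$, and to $\ell_{j-1}^n+\ell_j^n$ if $j\ge2$. Since $f_j$ is an $L^2$ limit of such functions, it has the same orthogonality properties. Also $E[f_j\ell_j^n]=-a_j$ by~\eqref{eq.cond}. This proves the first identity in~\eqref{eq.cross}. The projection property gives $\sum_k\|\ell_k^n\|^2=-2\sum_kE[f_k\ell_k^n]$, which proves the second.

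Next apply~\eqref{eq.stat} to $\Psi(g_j)$, where $\Psi'=\psi$, and use~\eqref{eq.ibp}. For $j\ge2$ this gives
\[
0=E[\psi'(g_j)+\psi(g_j)(f_{j-1}-f_j)]=E[\psi(g_j)(f_{j-1}-f_j-\ell_j^j)].
\]
For $j=1$ it gives $E[\psi(x_1)(\frac12\ell_1^1+f_1)]=0$. The identities~\eqref{eq.ff} follow by density.
\end{proof}

\subsection{Conservation of Fisher information}

Define
\[
\sigma_k^n:=\ell_k^n+f_k-f_{k+1}\quad(k<n),\qquad \sigma_n^n=r_n:=\ell_n^n+f_n,
\]
and put $R_n:=\|r_n\|^2$ and $D_n:=\|\sigma_n^{n+1}\|^2$.

\begin{lemma}
\label{lem.cons}
For $1\le m\le n\le N$,
\begin{equation}
\label{eq.cons}
\sum_{k=1}^n\|\sigma_k^n\|^2=e_1,\qquad
\sum_{k=m}^n\|\sigma_k^n\|^2\le R_m,\qquad
\frac1{4V_n}\le R_n\le e_n .
\end{equation}
In particular, $R_1=e_1$, and $D_n\le R_n-R_{n+1}$ for $n<N$.
\end{lemma}

\begin{proof}
Expand the first sum using Lemma~\ref{lem.id}. The squares of the $\ell_k^n$ contribute $2\sum_{k=1}^na_k$. The cross terms contribute $-2\sum_{k=1}^na_k-2\sum_{k=2}^na_k$. The remaining terms contribute
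\[
\sum_{k=1}^{n-1}\|f_k-f_{k+1}\|^2+e_n
=\sum_{k=1}^{n-1}(e_k-e_{k+1}+2a_{k+1})+e_n
=e_1+2\sum_{k=2}^na_k .
\]
The total is $e_1$.

For $k<m$, \eqref{eq.cond} gives $E_m\sigma_k^n=\sigma_k^m$. Therefore
\[
\sum_{k<m}\|\sigma_k^n\|^2\ge\sum_{k<m}\|\sigma_k^m\|^2=e_1-R_m,
\]
which proves the second claim.

In the same way, $\sum_{k<n}\|\ell_k^n\|^2\ge2\sum_{k<n}a_k$, so $\|\ell_n^n\|^2\le2a_n$ by~\eqref{eq.cross}. Thus $R_n=\|\ell_n^n\|^2-2a_n+e_n\le e_n$.

Finally, let $y=x_n-E[x_n]$. Applying~\eqref{eq.stat} to $y^2$ gives $E[yf_n]=\frac12$, while~\eqref{eq.ibp} gives $E[y\ell_n^n]=-1$. Hence $E[yr_n]=-\frac12$, and the Cauchy--Schwarz inequality yields $V_nR_n\ge\frac14$.
\end{proof}

\subsection{An interpolation inequality}

Fix $n$. For $z,w\in L^2(\mu_n)$, we write $Az=w$ if
\[
E[z\,\cL_n\chi]=E[w\chi]\quad\text{for all }\chi\in C_c^\infty(\R^n).
\]
The next lemma says that $A$ is dissipative. The argument is standard, and we include it because the drift may be discontinuous.

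\begin{lemma}
\label{lem.diss}
If $Az=w$, then $E[zw]\le0$.
\end{lemma}

\begin{proof}
Write $\cL=\cL_n$. Applying~\eqref{eq.stat} to $v^2$ gives
\begin{equation}
\label{eq.dir}
E[v\,\cL v]=-\tfrac12\|\nabla v\|^2,\qquad v\in C_c^\infty .
\end{equation}
We claim that $(\lambda-\cL)C_c^\infty$ is dense in $L^2(\mu_n)$ for every $\lambda>0$.

Let $h\in C_c^\infty$, and solve $(\lambda-\cL)\chi=h$ on increasing balls with zero boundary values. These problems have solutions in $W^{2,2n}$. The solutions are bounded by $\sup|h|/\lambda$ by the maximum principle, and they are locally uniformly bounded in $W^{2,2n}$ by interior estimates~\cite[Theorems~9.15, 9.1, and~9.11]{giltru01}. A subsequence converges to a bounded $\chi\in W^{2,2n}_{\rm loc}(\R^n)$ with $(\lambda-\cL)\chi=h$ almost everywhere.

Sobolev embedding gives $\rho_n\in L^{n/(n-1)}$, read as $L^\infty$ if $n=1$. So convergence in $L^{2n}(\mrd x)$ implies convergence in $L^2(\mu_n)$. Since the drift is locally bounded, mollification shows that $v_T:=\eta_T\chi$ satisfies~\eqref{eq.dir}, and that
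\begin{equation}
\label{eq.range}
(\lambda-\cL)v_T=\eta_Th-\chi\,\cL\eta_T-\nabla\eta_T\cdot\nabla\chi
\end{equation}
lies in the closure of $(\lambda-\cL)C_c^\infty$. Both $\sup|\nabla\eta_T|$ and $\|\cL\eta_T\|$ are $O(1/T)$. Multiply~\eqref{eq.range} by $v_T$, take expectations, and use~\eqref{eq.dir} and $\eta_T\nabla\chi=\nabla v_T-\chi\nabla\eta_T$. This gives $\|\nabla v_T\|^2\le C(1+\|\nabla v_T\|)$ with $C$ independent of $T$. Hence $\nabla\chi\in L^2(\mu_n)$, and the right side of~\eqref{eq.range} tends to $h$ in $L^2(\mu_n)$. The claim follows.

Now choose $\chi_i\in C_c^\infty$ with $(\lambda-\cL)\chi_i\to z$. By~\eqref{eq.dir}, $\lambda\|\chi_i\|\le\|(\lambda-\cL)\chi_i\|$. Therefore
\[
\|z\|^2=\lim_iE[(\lambda z-w)\chi_i]\le\|\lambda z-w\|\,\|z\|/\lambda .
\]
It follows that $\lambda\|z\|\le\|\lambda z-w\|$, that is, $2\lambda E[zw]\le\|w\|^2$. Let $\lambda\to\infty$.
\end{proof}

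The case $z=r$ of the following lemma is Kato's inequality $\|Ay\|^2\le2\|y\|\,\|A^2y\|$~\cite{kat71}.

\begin{lemma}
\label{lem.kato}
If $Ay=r$ and $Az=w$, then $\|r\|\le\|r-z\|+\sqrt{2\|y\|\,\|w\|}$.
\end{lemma}

\begin{proof}
For $t>0$, let $p=y+tz$ and $q=t(r+tw)$. Lemma~\ref{lem.diss} gives $E[pq]\le0$, so $\|p+q\|\le\|p-q\|$. By the triangle inequality and the parallelogram law,
\[
t\|z+r\|-t\|z-r\|\le\|y+t^2w\|+\|y-t^2w\|\le2\sqrt{\|y\|^2+t^4\|w\|^2}.
\]
Since $\|z+r\|\ge2\|r\|-\|z-r\|$, we get $\|r\|-\|z-r\|\le(t^{-2}\|y\|^2+t^2\|w\|^2)^{1/2}$. Take the infimum over $t$.
\end{proof}

\subsection{The loss between consecutive followers}

The next lemma is the main step. For Lipschitz laws we use it with $\theta\equiv1$ and $\Phi=f_{n+1}$. The weight $\theta$ is needed only to handle jumps.

\begin{lemma}
\label{lem.step}
Let $n<N$. Suppose that $\theta:\R\to\R$ is locally Lipschitz with $|\theta-1|\le\varepsilon<1$, that $\Phi$ is $\Lambda$-Lipschitz, and that $\theta f_{n+1}-\theta'=\Phi$ almost everywhere. Then
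\begin{equation}
\label{eq.step}
\frac1{R_{n+1}}-\frac1{R_n}\ \ge\ \frac{(1-\varepsilon)^4}{4\big(\Lambda\sqrt{V_n}+\sqrt{e_1}\big)^2}.
\end{equation}
\end{lemma}

\begin{proof}
The functions $\Phi$, $\theta$ and their derivatives are evaluated at $g_{n+1}$. Set
\[
y=x_n-E[x_n],\qquad z=E_n\Phi,
\]
and let $\chi\in C_c^\infty(\R^n)$. We compute $Ay$ and $Az$, and then compare $z$ with $Ay$.

First, $\cL_n(\chi y)=y\,\cL_n\chi-\chi f_n+\partial_n\chi$. By~\eqref{eq.stat} and~\eqref{eq.ibp}, $Ay=r_n$.

Second, suppose for the moment that $\Phi$ is smooth with bounded first and second derivatives. Since $\chi$ does not depend on $x_{n+1}$,
\begin{align*}
\cL_{n+1}(\chi\Phi)
&=\Phi\,\cL_n\chi+\chi\Phi'\,(f_n-f_{n+1})+\chi\Phi''-\Phi'\,\partial_n\chi\\
&=\Phi\,\cL_n\chi+\chi\Phi'\,(f_n-f_{n+1})-\partial_n(\chi\Phi').
\end{align*}
Taking expectations and using~\eqref{eq.stat} and~\eqref{eq.ibp} on $\R^{n+1}$, we obtain
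\begin{equation}
\label{eq.key}
E[\Phi\,\cL_n\chi]=-E[\chi\,\Phi'\,\sigma_n^{n+1}].
\end{equation}
This identity extends to Lipschitz $\Phi$ by mollification. Indeed, the mollified functions converge uniformly, their derivatives converge boundedly almost everywhere, and $g_{n+1}$ has a density. As $\cL_n\chi$ depends only on $x_1,\ldots,x_n$, \eqref{eq.key} says that
\[
Az=-E_n[\Phi'\sigma_n^{n+1}],\qquad\text{so}\qquad\|Az\|\le\Lambda\sqrt{D_n}.
\]

Third, $\theta'=\theta f_{n+1}-\Phi$ is square integrable. Thus~\eqref{eq.ibp} gives $E[\chi\theta\,\ell_{n+1}^{n+1}]=-E[\chi\theta']$, and so $z=E_n[\theta\,r_{n+1}]$. By~\eqref{eq.cond},
\[
E_nr_{n+1}=E_nf_{n+1}=r_n-E_n\sigma_n^{n+1}.
\]
Hence $\|z-r_n\|\le\varepsilon\sqrt{R_{n+1}}+\sqrt{D_n}\le\varepsilon\sqrt{R_n}+\sqrt{D_n}$.

Put $\alpha=(1-\varepsilon)\sqrt{R_n}$. Lemma~\ref{lem.kato} now gives
\[
\alpha-\sqrt{D_n}\le\big(2\Lambda\sqrt{V_nD_n}\big)^{1/2}.
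\]
It follows that $\alpha^2\le2\sqrt{D_n}\,(\Lambda\sqrt{V_n}+\alpha)$, by squaring if $\alpha\ge\sqrt{D_n}$ and trivially otherwise. Since $\alpha\le\sqrt{R_1}=\sqrt{e_1}$, the ratio $D_n/R_n^2$ is at least the right side of~\eqref{eq.step}. Finally, Lemma~\ref{lem.cons} gives
\[
\frac1{R_{n+1}}-\frac1{R_n}=\frac{R_n-R_{n+1}}{R_nR_{n+1}}\ge\frac{D_n}{R_n^2}. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm.lip}}
\label{sec.prooflip}

Multiplying states by $\sqrt K$ and time by $K$ replaces $f_n(g)$ by $K^{-1/2}f_n(K^{-1/2}g)$ and $V_n$ by $KV_n$. We may therefore assume that $K=1$.

By~\eqref{eq.ff} and~\eqref{eq.ibp}, $2e_1=a_1=E[f_1']\le1$. Define
\[
W_n:=\big(\sqrt{V_n}+1/\sqrt2\big)^2\ \ge\ \tfrac12 .
\]
Lemma~\ref{lem.step} with $\varepsilon=0$ and $\Lambda=1$ gives $1/R_{k+1}-1/R_k\ge1/(4W_k)$. Since $1/R_1\ge2$ and $1/R_n\le4V_n$,
\[
4W_n\ \ge\ \frac1{R_n}\ \ge\ 2+\sum_{k<n}\frac1{4W_k}\ \ge\ \sum_{k\le n}\frac1{4W_k}.
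\]
Equivalently,
\begin{equation}
\label{eq.tau}
\tau_n:=\frac1{16}\sum_{k\le n}\frac1{W_k}\ \le\ W_n,\qquad n=1,\ldots,N.
\end{equation}

Let $W_{(j)}$ be the $j$th smallest of the $W_k$. Among $j$ followers with the smallest values, let $n$ be the largest index. Then $j/(16W_{(j)})\le\tau_n\le W_{(j)}$, so $W_{(j)}\ge\sqrt j/4$. This is the second inequality in~\eqref{eq.main}.

For the average, fix $v>0$ and let $G(\tau)=\max_{W\ge\tau}W(v-W)_+$. This function equals $v^2/4$ on $[0,v/2]$, equals $\tau(v-\tau)$ on $[v/2,v]$, and vanishes beyond $v$. Its integral over $[0,\infty)$ is $5v^3/24$. With $\tau_0=0$, \eqref{eq.tau} gives
\[
v-W_n=16(\tau_n-\tau_{n-1})\,W_n(v-W_n)\le16\int_{\tau_{n-1}}^{\tau_n}G(\tau)\,\mrd\tau .
\]
Summing over $n$ yields $Nv-\sum_nW_n\le10v^3/3$. The choice $v=\sqrt{N/10}$ gives
\[
\frac1N\sum_{n=1}^NW_n\ \ge\ \frac23\sqrt{\frac N{10}}.
\]
By Minkowski's inequality, the left side is at most $(\sqrt{\Pi_N}+1/\sqrt2)^2$. This proves the first inequality in~\eqref{eq.main}. \qed

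\subsection{Proof of Theorem~\ref{thm.jump}}
\label{sec.proofjump}

The same rescaling reduces~\eqref{eq.coarse} to $K=1$. We first construct the weight required by Lemma~\ref{lem.step}.

\begin{lemma}
\label{lem.theta}
There is an absolute constant $\Lambda$ with the following property. If $f$ is Borel and $|f(a)-f(b)|\le1+|a-b|$ for all $a,b$, then there are a locally Lipschitz $\theta$ with $|\theta-1|\le\frac12$ and a $\Lambda$-Lipschitz $\Phi$ such that $\theta f-\theta'=\Phi$ almost everywhere.
\end{lemma}

\begin{proof}
Let $\bar f(a)=\int_{a-1/2}^{a+1/2}f$ and $h=f-\bar f$. Then $\bar f$ is $2$-Lipschitz and $|h|\le2$. Let $F$ be a primitive of $f$, let $\delta=1/100$, and for $j\in\mathbb Z$ put
\[
I_j=[j\delta,(j+1)\delta),\qquad J_j=[(j-2)\delta,(j+3)\delta],\qquad h_j=h\,\mathbf 1_{I_j}.
\]
We cancel each $h_j$ by a small correction supported in $J_j$. Let $\beta=f(j\delta)$, so that $|f-\beta|\le2$ on $J_j$. Define
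\[
q(a)=
\begin{cases}
-\int_a^\infty\mre^{F(a)-F(b)}h_j(b)\,\mrd b,&\beta\ge0,\\[2pt]
\phantom{-}\int_{-\infty}^a\mre^{F(a)-F(b)}h_j(b)\,\mrd b,&\beta<0.
\end{cases}
\]
In both cases $q$ is locally Lipschitz and $q'=fq+h_j$ almost everywhere.

If $\beta\ge0$, then $q$ vanishes to the right of $I_j$. In this case let $\zeta$ be a smooth step that rises from $0$ to $1$ on $Z=[(j-2)\delta,(j-1)\delta]$. If $\beta<0$, then $q$ vanishes to the left of $I_j$, and we let $\zeta$ fall from $1$ to $0$ on $Z=[(j+2)\delta,(j+3)\delta]$. We use translates and reflections of one fixed step.

For $a\in J_j$ and for $b\in I_j$ in the range of integration, $F(a)-F(b)\le6\delta-|\beta|\,|a-b|$. Consequently,
\[
|q|\le3\delta\ \text{ on }J_j,\qquad |fq|\le3\delta(|\beta|+2)\,\mre^{-|\beta|\delta}\le2\ \text{ on }Z.
\]
The function $\theta_j=\zeta q$ is supported in $J_j$ and satisfies
\[
\theta_jf-\theta_j'=-h_j+\psi_j,\qquad\psi_j:=-\zeta'q .
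\]
The function $\psi_j$ is supported in $Z$, and $\psi_j'=-\zeta''q-\zeta'fq$ is bounded by an absolute constant.

Each point belongs to at most six of the intervals $J_j$. Thus $\theta=1+\sum_j\theta_j$ satisfies $|\theta-1|\le18\delta<\frac12$. Moreover, $\theta f-\theta'=\bar f+\sum_j\psi_j$, which is Lipschitz with an absolute constant.
\end{proof}

Let $\bar f_1$ be the local average of $f_1$ defined in this proof. By~\eqref{eq.ff} and~\eqref{eq.ibp}, $2E[f_1\bar f_1]=E[\bar f_1']\le2$. Since $|f_1-\bar f_1|\le2$, we obtain $e_1\le1+2\sqrt{e_1}$, and hence $e_1\le9$. Lemma~\ref{lem.cons} then gives $V_n\ge1/36$, so $\sqrt{e_1}\le18\sqrt{V_n}$. Lemmas~\ref{lem.step} and~\ref{lem.theta} imply
\[
\frac1{R_{k+1}}-\frac1{R_k}\ge\frac1{64(\Lambda+18)^2V_k}.
\]
Sum over $k<n$, and use $1/R_n\le4V_n$ and $1/V_n\le36^2V_n$. This gives
\[
\sum_{k\le n}\frac1{V_k}\le\kappa V_n,\qquad\kappa:=256(\Lambda+18)^2+36^2 .
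\]
The argument following~\eqref{eq.tau} yields $V_{(j)}\ge\sqrt{j/\kappa}$. Averaging over $j$ gives $\Pi_N\ge\frac23\sqrt{N/\kappa}$. \qed

\subsection{Proof of Theorem~\ref{thm.energy}}
\label{sec.proofenergy}

Write $U=U_N$, $\ell_k=\ell_k^N$, and $\sigma_k=\sigma_k^N$. Choose $m\le\lceil N/2\rceil$ with $e_m\le2U$. Lemma~\ref{lem.cons} gives the first inequality below, and~\eqref{eq.ff} gives the second:
\begin{equation}
\label{eq.budget}
\sum_{k\ge m}\|\sigma_k\|^2\le2U,\qquad
\sum_{k=1}^N|a_k|\le2e_1+\sum_{k=2}^N\frac{3e_k+e_{k-1}}2\le\frac52NU .
\end{equation}

For real numbers $\xi_1,\ldots,\xi_N$ and $\xi_0=0$, set
\[
X=\sum_{k=1}^N\xi_k\ell_k,\qquad Y=\sum_{k=1}^N(\xi_k-\xi_{k-1})f_k .
\]
Then $X+Y=\sum_k\xi_k\sigma_k$, and $E[XY]=-\sum_ka_k(\xi_k-\xi_{k-1})^2$ by~\eqref{eq.cross}. Also $E[(x_n-E[x_n])X]=-\xi_n$ by~\eqref{eq.ibp}. We obtain the Cram\'er--Rao type bound
\begin{equation}
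\label{eq.cr}
\frac{\xi_n^2}{V_n}\le\|X\|^2\le\Big\|\sum_k\xi_k\sigma_k\Big\|^2+2\sum_k|a_k|(\xi_k-\xi_{k-1})^2 .
\end{equation}

Let $M=\lfloor N^{1/3}\rfloor$ and $\mathcal I=\{m+M-1,\ldots,N\}$. For $n\in\mathcal I$, take $\xi_k=(1-|k-n|/M)_+$. These weights vanish for $k<m$, and their sum is at most $M$. By~\eqref{eq.cr} and the Cauchy--Schwarz inequality,
\[
\frac1{V_n}\le M\sum_{k=m}^N\Big(1-\frac{|k-n|}M\Big)_+\|\sigma_k\|^2
+\frac2{M^2}\sum_{k=n-M+1}^{\min\{n+M,N\}}|a_k| .
\]
Summing over $n\in\mathcal I$ and using~\eqref{eq.budget} and $M\ge N^{1/3}/2$, we find
\[
\sum_{n\in\mathcal I}\frac1{V_n}\le2UM^2+\frac{10NU}M\le22\,UN^{2/3}.
\]
Since $m\le(N+1)/2$ and $M\le(N+2)/3$, we have $|\mathcal I|=N-m-M+2\ge N/6$. A final use of the Cauchy--Schwarz inequality gives
\[
N\,\Pi_N\ge\sum_{n\in\mathcal I}V_n\ge\frac{(N/6)^2}{22\,UN^{2/3}}=\frac{N^{4/3}}{792\,U},
\]
which proves the theorem. \qed

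\section{Conclusions}
\label{sec.concl}

The square-root scaling of the average variance in the directed chain of~\cite{lin16} is optimal among memoryless, time-invariant laws with bounded slopes and bounded jumps. For a given Lipschitz constant, nonlinearity and heterogeneity together gain an asymptotic factor of at most $\sqrt{10/\pi}$.

Several questions remain open. We do not know whether $10$ can be replaced by $\pi$, which would make the linear law asymptotically optimal. Our bounds control the average and the ordered variances, but they do not give square-root growth for a prescribed follower. Under a constraint on control energy alone, the optimal exponent lies between $1/3$ and $1/2$. Finally, Lemma~\ref{lem.cons} uses the fact that each follower has one predecessor, so the method does not cover the logarithmic scaling that~\cite{lin16} obtains in two dimensions.

\begin{thebibliography}{99}

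\bibitem{lin16}
F.~Lin, ``Performance of leader-follower multi-agent systems in directed networks,'' arXiv:1606.02269, 2016.

\bibitem{linfarjov12}
F.~Lin, M.~Fardad, and M.~R. Jovanovi\'c, ``Optimal control of vehicular formations with nearest neighbor interactions,'' \emph{IEEE Trans. Automat. Control}, vol.~57, no.~9, 2012.

\bibitem{wit68}
H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol.~6, pp.~131--147, 1968.

\bibitem{haobar12}
H.~Hao and P.~Barooah, ``Stability and robustness of large platoons of vehicles with double-integrator models and nearest neighbor interaction,'' \emph{Int. J. Robust Nonlinear Control}, doi:10.1002/rnc.2872, 2012.

\bibitem{bamjovmitpat12}
B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Automat. Control}, vol.~57, no.~9, 2012.

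\bibitem{tegmitsanbam19}
E.~Tegling, P.~Mitra, H.~Sandberg, and B.~Bamieh, ``On fundamental limitations of dynamic feedback control in regular large-scale networks,'' arXiv:1710.02880.

\bibitem{farsar18}
A.~Farnam and A.~Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858.

\bibitem{lannoasos22}
B.~Landon, C.~Noack, and P.~Sosoe, ``KPZ-type fluctuation exponents for interacting diffusions in equilibrium,'' arXiv:2011.12812.

\bibitem{ocoyor01}
N.~O'Connell and M.~Yor, ``Brownian analogues of Burke's theorem,'' \emph{Stochastic Process. Appl.}, vol.~96, pp.~285--304, 2001.

\bibitem{ocoort12}
N.~O'Connell and J.~Ortmann, ``Product-form invariant measures for Brownian motion with drift satisfying a skew-symmetry type condition,'' arXiv:1201.5586.

\bibitem{diegubper16}
J.~Diehl, M.~Gubinelli, and N.~Perkowski, ``The Kardar--Parisi--Zhang equation as scaling limit of weakly asymmetric interacting Brownian motions,'' arXiv:1606.02331.

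\bibitem{pragal03}
B.~Prabhakar and R.~Gallager, ``Entropy and the timing capacity of discrete queues,'' \emph{IEEE Trans. Inform. Theory}, vol.~49, no.~2, 2003.

\bibitem{ottvil00}
F.~Otto and C.~Villani, ``Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol.~173, pp.~361--400, 2000.

\bibitem{kat71}
T.~Kato, ``On an inequality of Hardy, Littlewood, and P\'olya,'' \emph{Adv. Math.}, vol.~7, pp.~217--218, 1971.

\bibitem{bogroc95}
V.~I. Bogachev and M.~R\"ockner, ``Regularity of invariant measures on finite and infinite dimensional spaces and applications,'' \emph{J. Funct. Anal.}, vol.~133, pp.~168--223, 1995.

\bibitem{bkrs15}
V.~I. Bogachev, N.~V. Krylov, M.~R\"ockner, and S.~V. Shaposhnikov, \emph{Fokker--Planck--Kolmogorov Equations}. American Mathematical Society, 2015.

\bibitem{giltru01}
D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

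\end{thebibliography}

\end{document}
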